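# Counting and sampling order preserving hierarchical clusterings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many order preserving hierarchical clusterings a partially ordered set has, and whether one of them can be drawn uniformly at random. If every split has a designated left and right side, both questions reduce to linear extensions, which can be sampled and approximately counted in polynomial time. We show that forgetting left and right makes the problem intractable. For every $\varepsilon>0$, it is NP-hard to approximate the number of order preserving hierarchical clusterings of an $n$-element poset within a factor $2^{n^{1-\varepsilon}}$, even for series-parallel posets, whereas a factor $2^{n/2}$ is always attainable. No efficient approximate sampler exists unless NP = RP. Unconditionally, there are posets on which nearest neighbour interchanges need $2^{\Omega(n)}$ steps to mix. The proofs rest on an exact computation showing that two mutually incomparable chains attract each other.

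## 1 Introduction

Bakkelund (2021) defines order preserving hierarchical clustering and characterises it in terms of oriented binary trees: a tree is order preserving when its leaves, read from left to right, form a linear extension of the partial order. This makes the family of solutions look simple. To draw a solution at random, one draws a linear extension and an independent tree shape.

However, neither the clusters of a tree nor its ultrametric depend on the orientation. The same hierarchical clustering is represented by several oriented trees, and their number varies from one clustering to the next. In this article we study the number $h(P)$ of distinct order preserving binary hierarchical clusterings of a poset $P$, and the uniform distribution on them. For a chain, this is the Catalan distribution. For an antichain, it is the uniform distribution on rooted phylogenetic trees. Both are easy to sample, and one might expect the same of everything in between.

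We prove the following, in each case for series-parallel posets, whose linear extensions can even be counted exactly in polynomial time.

- Approximating $h(P)$ within a factor $2^{|P|^{1-\varepsilon}}$ is NP-hard for every $\varepsilon>0$ (Theorem 11). The exponent cannot be raised to $1$.
- Unless NP = RP, no polynomial time algorithm samples within total variation distance $1/2$ of the uniform distribution (Theorem 12).
- Markov chains that move by nearest neighbour interchanges can have mixing time $2^{\Omega(|P|)}$ (Theorem 13).

### 1.1 Motivating example

Take the four machine parts used by Bakkelund (2021), with $a<b$ and $c<d$. There are six linear extensions and five tree shapes, hence thirty order preserving oriented trees. They represent fourteen hierarchical clusterings. Thirteen of these have two orientations each. The last, with clusters $\{a,c\}$ and $\{b,d\}$, has four. The obvious sampler therefore returns it with probability $2/15$ rather than $1/14$.

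This is precisely the clustering that declares one design a copy of the other. To judge whether such a finding is more than chance, one needs a null model, and the choice of null model matters (Gates and Ahn, 2017). Uniformity over the order preserving clusterings is the natural candidate. Our results say that the bias of the obvious sampler cannot in general be removed efficiently.

### 1.2 Related work

Order preserving hierarchical clustering is due to Bakkelund (2020, 2021). The first of these papers generates random order preserving dendrograms as part of an algorithm, and the second concerns optimisation. To our knowledge, the complexity of counting or uniformly sampling them has not been studied.

Counting linear extensions is #P-complete (Brightwell and Winkler, 1991), but approximate counting and sampling take polynomial time (Dyer et al., 1991; Karzanov and Khachiyan, 1991; Bubley and Dyer, 1999). Rapidly mixing chains are also known at both ends of our family of distributions. For the rotation walk on Catalan trees, see McShine and Tetali (1999) and Alev et al. (2026). For phylogenetic trees, see Aldous (2000) and Féray and Teyssier (2026). Mossel and Vigoda (2005) prove slow mixing on trees for certain posterior distributions, whereas our distribution is uniform.

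The closest hardness result we know is by Bordewich et al. (2004), who show that exactly counting the phylogenetic trees consistent with given subtrees is #P-complete. Their constraints prescribe clusters, while ours only restrict the leaf order. On the structural side, Jenča and Sarkoci (2014) relate order preserving flat clusterings to linear extensions. The vertices of the poset associahedra of Galashin (2021) are the order preserving hierarchies in which every cluster is connected.

Two of our devices are standard. Proving hardness by letting the solutions of an NP-hard problem dominate a count goes back to Jerrum et al. (1986). Turning a generating function into a probability distribution is the Boltzmann model of Duchon et al. (2004).

### 1.3 Layout of the article

Section 2 replaces trees by forests, whose weights are nearly multiplicative. Section 3 computes the attraction between two chains. Section 4 uses it to encode graph colouring in a poset, and Section 5 deduces the three theorems. Section 6 lists open problems.

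### 1.4 Background

We write $P+Q$ for the disjoint union of posets, and $P\oplus Q$ for the ordinal sum, in which all of $P$ lies below all of $Q$. A poset is **series-parallel** if it is built from singletons by these operations. The chain and the antichain on $m$ elements are $C_m$ and $A_m$.

An **oriented tree** over $P$ is a rooted binary tree with leaf set $P$, in which each internal node has a left and a right child. We identify a node with the set of leaves below it. The tree is **order preserving** if no element of a right child is smaller than an element of its left sibling. Equivalently, the leaf order is a linear extension (Bakkelund, 2021, §2.2).

A **hierarchy** is an oriented tree with the orientation forgotten. It is order preserving if one of its orientations is, and $h(P)$ is the number of such hierarchies. These are exactly the binary hierarchical clusterings that are order preserving in Bakkelund's sense, meaning that all their flat clusterings are. One direction is part of his classification theorem. For the other, the two children of a node $S$ are clusters of the flat clustering formed by the maximal nodes smaller than $S$ in size, so the relations between them cannot point both ways.

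An internal node is **free** if no element of one child is comparable to an element of the other. Let $\operatorname{fr}(T)$ be the number of free nodes of $T$. Exactly the free nodes can be flipped without losing order preservation, so

$$h(P)=\sum_{T}2^{-\operatorname{fr}(T)},\tag{1}$$

where $T$ ranges over the order preserving oriented trees. For $|P|=n$, the number of terms is the Catalan number $\mathrm{Cat}_{n-1}$ times the number of linear extensions, and each term lies in $[2^{1-n},1]$. Hence $h(P)$ can be approximated within a factor $2^{n/2}$ in randomised polynomial time.

## 2 From hierarchies to forests

This section introduces a weight on linear extensions that can be estimated piece by piece, and relates it to $h$. A **factor** of a sequence is a contiguous subsequence.

**Definition 1.** Let $\pi$ be a factor of a linear extension of $P$. A **forest** on $\pi$ is a sequence of oriented trees whose leaves, read from left to right, are $\pi$. A forest with $t$ trees and $f$ free nodes has **weight** $2^{t-f}$. Let $\varphi(\pi)$ be the total weight of the forests on $\pi$. For a set $\mathcal A$ of linear extensions, put $\Phi(\mathcal A)=\sum_{\pi\in\mathcal A}\varphi(\pi)$. We write $\Phi(P)$ when $\mathcal A$ contains all of them.

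Both lemmas below use the same observation. Suppose the leaves of a tree are divided into a non-empty left part and a non-empty right part. The nodes meeting both parts form a path from the root. Deleting them leaves, say, $i$ trees on the left and $j$ on the right. These trees can be reassembled in exactly $\binom{i+j-2}{i-1}$ ways, since the innermost two are joined first and each later node adds the next tree on the left or on the right.

**Lemma 2.** *If $|P|=n\ge2$ and $\pi\pi'$ is a factor of a linear extension, then*
$$\varphi(\pi)\varphi(\pi')\le\varphi(\pi\pi')\le n^2\varphi(\pi)\varphi(\pi').$$

*Proof.* The forests in which no tree meets both $\pi$ and $\pi'$ have total weight $\varphi(\pi)\varphi(\pi')$. In any other forest, take the straddling tree apart as above. This gives a pair of forests and a pair $(i,j)$. The original weight is at most $2^{1-i-j}$ times the product of the two new weights, and at most $2^{i+j-2}$ forests give the same data. There are at most $n^2/4$ pairs $(i,j)$. ∎

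Choose a uniformly random order preserving hierarchy of $P\oplus P$, and then a uniformly random order preserving orientation of it. The first $n=|P|$ leaves form a random linear extension $\boldsymbol\pi$ of $P$.

**Lemma 3.** *We have $\Phi(P)^2/(8n^3)\le h(P\oplus P)\le\Phi(P)^2$. Moreover, if $a=\Phi(\mathcal A)/\Phi(P)$, then*
$$\frac{a^2}{8n^3}\le\Pr(\boldsymbol\pi\in\mathcal A)\le 8n^3a.$$

*Proof.* Let $\Phi_i$ be the contribution to $\Phi$ of the forests with $i$ trees. A node meeting both copies of $P$ is never free. Hence the terms of (1) for $P\oplus P$ whose first $n$ leaves belong to $\mathcal A$ add up to
$$\sum_{i,j}\binom{i+j-2}{i-1}2^{-i-j}\,\Phi_i(\mathcal A)\,\Phi_j(P).$$
This is at most $\Phi(\mathcal A)\Phi(P)$. For a lower bound, choose $i$ with $\Phi_i(\mathcal A)\ge\Phi(\mathcal A)/n$ and keep only $j=i$. Since $\binom{2i-2}{i-1}4^{-i}\ge1/(8n)$, the sum is at least $\Phi(\mathcal A)^2/(8n^3)$. Taking all linear extensions for $\mathcal A$ bounds $h(P\oplus P)$, and dividing by $h(P\oplus P)$ gives the second claim. ∎

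## 3 Chains in a background of antichains

We now estimate forest weights on disjoint unions of chains and antichains. From here on, $k$ is an integer exceeding a large absolute constant $k_0$, and
$$\rho=\frac{3}{8k}.$$
Constants implied by $O$ and $\Omega$ are absolute.

The **content** of a word over $\{1,\dots,k\}$ is the vector $c$ of its letter counts, and its length is $|c|=\sum_vc_v$. Its **spread** is $\operatorname{spr}(c)=\max_vc_v-\min_vc_v$. Notice that the spread is subadditive.

For $I\subset\{1,\dots,k\}$, let $Q_I(c)$ be the disjoint union of the chains $C_{c_v}$ for $v\in I$ and the antichains $A_{c_v}$ for $v\notin I$. A word of content $c$ specifies a linear extension of $Q_I(c)$ up to permutations within these antichains, and such permutations do not affect $\varphi$. Let $F_I(c)$ be the sum of $\varphi$ over the words of content $c$. In any forest, at most $c_v$ nodes have the letter $v$ in both children. Therefore
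$$F_I(c)\le 2^{\sum_{v\in I}c_v}F_\emptyset(c).\tag{2}$$

### 3.1 The attraction between two chains

Define
$$U(x,x',y)=\sum_{(i,j,a)\ne0}h(C_i+C_j+A_a)\,x^i x'^j\frac{y^a}{a!},\qquad R(r,r')=U(r,r',0),$$
and let $B(r)=R(r,0)$ be the Catalan series, which satisfies $B=r+B^2$.

**Lemma 4.** *With $s=\sqrt{1-2y}$, we have*
$$R=r+r'+R^2-B(r)B(r'),\qquad U(x,x',y)=1-s+sR(x/s^2,x'/s^2).$$
*The series $U$ converges for $0\le x,x'\le0.01$ and $0\le y\le0.45$.*

*Proof.* The term $R^2$ counts hierarchies together with an order preserving orientation of the root. A hierarchy is counted twice exactly when its root is free, that is, when the root separates the two chains. This gives the first equation.

A hierarchy on $C_i+C_j+A_a$ is order preserving exactly when its restriction to the chains is. A hierarchy with $m$ leaves has $2m-1$ nodes, and a new leaf can be made the sibling of any of them. For $m=i+j\ge1$, inserting the antichain thus contributes
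$$\sum_{a\ge0}(2m-1)(2m+1)\cdots(2m+2a-3)\frac{y^a}{a!}=s^{1-2m}.$$
The terms with $m=0$ contribute $\sum_{a\ge1}(2a-3)!!\,y^a/a!=1-s$.

Finally, counting oriented trees shows that $R(r,r')$ is dominated coefficientwise by $B(r+r')$, which converges for $r+r'\le1/4$. ∎

The next lemma is the source of all our hardness results. As Section 3.2 will show, an element of a lone chain contributes a factor $1/x_1$ to the forest weight. If it is interleaved with a second chain, it contributes the strictly larger factor $1/x_2$.

**Lemma 5.** *There are numbers $0<x_2<x_1<\rho$, both equal to $\rho(1+O(\rho))$, such that*
$$U(0,0,k\rho)=U(x_1,0,(k-1)\rho)=U(x_1,x_2,(k-2)\rho)=\tfrac12$$
*and $x_2/x_1\le1-\Omega(\rho^3)$.*

*Proof.* For $y=k\rho=3/8$ we have $s=1/2$, which gives the first value. For $(k-2)\rho\le y\le k\rho$ we have $s\le1/2+4\rho$, and so $U\ge1-s+(x+x')/s\ge1/2-4\rho+x+x'$. Since $U$ is strictly increasing in each variable, the intermediate value theorem yields first $x_1$ and then $x_2$ in $(0,4\rho]$.

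Let $(x,x',y)$ be either of the last two points in the statement. Put
$$\tau=s-\tfrac12,\quad \beta=sB(x/s^2),\quad\beta'=sB(x'/s^2),\quad \sigma=\beta+\beta',\quad q=\beta\beta'.$$
Then $\tau$, $\beta$ and $\beta'$ are $O(\rho)$, and $x=\beta(s-\beta)$ and $x'=\beta'(s-\beta')$. Consequently,
$$x+x'=s\sigma-\sigma^2+2q,\qquad xx'=q(s^2-s\sigma+q).$$
The condition $U=1/2$ says that $sR=\tau$. Multiplying the equation for $R$ by $s^2$ gives $\tau(s-\tau)=x+x'-q$, that is,
$$\tau/2=x+x'-q.$$
It follows that $s\sigma=\tau/2+\sigma^2-q$, or equivalently $(\tau-\sigma)(1-2\sigma)=2q$. In particular, $\tau\ge\sigma$.

Let $\psi(t)=t+2t^2$. From $s^2=1-2y$ we get $3/8-y=\psi(\tau/2)$. The identities above then give
$$\begin{aligned}
\tfrac38-y-\psi(x)-\psi(x')&=-q+4xx'-4q(x+x')+2q^2\\
&=q\,(4s^2-1-4s\sigma-2\tau+2q)\\
&=q\,(4\tau^2-4\sigma^2+6q).
\end{aligned}$$
At the point with $x'=0$ we have $q=0$, so $\psi(x_1)=\rho$. At the other point we obtain $\psi(x_2)=\rho-\delta$, where $6q^2\le\delta=O(\rho^4)$. Thus $x_1$ and $x_2$ are $\rho(1+O(\rho))$. Since $q\ge x_1x_2$, we also have $\delta=\Omega(\rho^4)$, and hence $x_1-x_2=\Omega(\rho^4)$. ∎

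### 3.2 A random walk representation

A **medium** is a set $I$ with $|I|\le2$, together with a vector $z$ of the following form. For $v\notin I$, put $z_v=\rho$. If $|I|=1$, its letter gets the value $x_1$. If $|I|=2$, one letter gets $x_1$ and the other gets $x_2$. We write $z^c=\prod_v z_v^{c_v}$.

For $c\neq0$, let $W_I(c)=h(Q_I(c))/\prod_{v\notin I}c_v!$. By (1), this is the sum of $2^{-\operatorname{fr}(T)}$ over all words of content $c$ and all oriented trees $T$ on them. By the multinomial theorem and Lemma 5, we have $\sum_cW_I(c)z^c=1/2$. So
$$\Pr(\xi=c)=2W_I(c)z^c$$
defines a random non-zero vector $\xi$. Let $\mu$ be its mean, let $S_j$ be a sum of $j$ independent copies of $\xi$, and let $\nu(c)$ be the probability that $S_j=c$ for some $j\ge0$. A forest is a sequence of trees with a factor $2$ for each tree, so
$$F_I(c)=z^{-c}\,\nu(c).\tag{3}$$

**Lemma 6.** *There is an absolute constant $C$ such that the following hold in every medium, for $c\ne0$.*

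*(a) $\mu_v=4\rho(1+O(\rho))$ for all $v$. If $I=\emptyset$, all $\mu_v$ are equal.*

*(b) If $I=\emptyset$ or $\operatorname{spr}(c)\ge C\min_vc_v/k$, then $\nu(c)\le2k|c|\exp\big(-\Omega(\operatorname{spr}(c)^2/|c|)\big)$.*

*(c) If $c=\lfloor t\mu\rfloor$ coordinatewise and $n\ge\max\{|c|,k\}$, then $\nu(c)\ge\exp(-k^3\sqrt n)$.*

*(d) If $I=\emptyset$, then $\nu(c)\ge\Omega(1)\,(|c|+1)^{-k}\exp\big(-k^2\operatorname{spr}(c)^2/|c|\big)$.*

*Proof.* (a) The mean $\mu_v$ is $2z_v$ times a partial derivative of $U$, taken within distance $O(\rho)$ of $(0,0,3/8)$. The function $U$ is analytic there, and all three partial derivatives at that point equal $1/s=2$. The second claim holds by symmetry.

(b) By Lemma 4, $\mathbb E\,1.2^{|\xi|}\le2U(0.01,0.01,0.45)=O(1)$. Bernstein's inequality for sub-exponential variables (Vershynin, 2018, Theorem 2.8.1) therefore gives
$$\Pr\big(|S_{j,v}-j\mu_v|\ge t\big)\le2\exp\big(-\Omega(\min\{t^2/j,\,t\})\big).$$
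Put $\lambda=\operatorname{spr}(c)$. We may assume $\lambda>0$. Suppose that $|c_v-j\mu_v|<\lambda/4$ for all $v$. Then $\operatorname{spr}(j\mu)>\lambda/2$. But by (a), $\operatorname{spr}(j\mu)$ is zero if $I=\emptyset$, and is $O(\rho)(\min_vc_v+\lambda/4)$ otherwise. This is a contradiction when $C$ is large. So $S_j=c$ requires a deviation of $\lambda/4$ in some coordinate at some time $j\le|c|$. Since also $\lambda\le|c|$, a union bound gives the claim.

(c) By (a), $1/k\le\mu_v\le2/k$, and so $t\le|c|+k\le2n$. Let $j=\max\{0,\lfloor t-k^2\sqrt n\rfloor\}$. Each coordinate of $S_j$ has variance $O(n)$. By Chebyshev's inequality, with probability at least $1/2$ all coordinates are within $k\sqrt n$ of their means. In that case $S_j\le c$ coordinatewise, and $|c-S_j|\le4k^2\sqrt n$. The walk can then reach $c$ by unit steps, each of probability $2z_v\ge1/(2k)$. Hence $\nu(c)\ge\frac12(2k)^{-4k^2\sqrt n}$.

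(d) Let $m=|c|$. The distribution of $|\xi|$ does not depend on $k$, has finite mean and gives positive probability to $1$. By the renewal theorem, $|S_j|$ visits $m$ with probability $\Omega(1)$. Given such a visit, $S_j$ is multinomial with equal probabilities. It equals $c$ with probability at least $(m+1)^{-k}e^{-mK}$, where $K$ is the relative entropy of $c/m$ with respect to the uniform distribution (Cover and Thomas, 2006, Theorem 11.1.4). Finally, $K\le k\sum_v(c_v/m-1/k)^2\le k^2\operatorname{spr}(c)^2/m^2$. ∎

## 4 The poset of a graph

We now build a poset from $k$ mutually incomparable strings, one for each vertex of a graph. By Lemma 6, the linear extensions that dominate $\Phi$ read all strings at nearly the same speed. A string can acquire a small lead cheaply over a long initial stretch, but cannot cheaply change it during the short middle stretch. These leads will be the colours. In the middle stretch, attracting chains reward adjacent vertices for having different colours.

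### 4.1 Construction

Let $G$ be a graph with $M\ge1$ edges. Number the edges $1,\dots,M$ and direct them arbitrarily. Add isolated vertices so that the vertex set is $\{1,\dots,k\}$, with $k\ge\max\{M^4,k_0\}$. For an integer $\ell\ge k^{60}$, put
$$d=k\ell,\quad D=k^{10}\ell,\quad L=k^{18}\ell,\quad N=2L+(M+1)D,\quad n=kN,\quad \Delta=\ell/k^{14}.$$
Then $n\le3k^{19}\ell$. We write $o(\Delta)$ for a quantity whose ratio to $\Delta$ tends to zero as $k\to\infty$, uniformly in $G$ and $\ell$. Both $kM\log n$ and $Mk^3\sqrt n$ are $o(\Delta)$.

Each vertex has a **string** with positions $1,\dots,N$. Let $J=\{-2,-1,1,2\}$. For the $i$-th edge $(u,v)$, put $p_i=L+iD$ and mark the following intervals:

- the **key** $(p_i,\;p_i+\ell]$ in string $u$;
- the four **locks** $(p_i+jd-\ell,\;p_i+jd+2\ell]$, for $j\in J$, in string $v$.

All positions marked for this edge are within $3d$ of $p_i$. The **segments** of a string are its keys, its locks and its maximal unmarked intervals.

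Order each string by position, except that the elements of one unmarked segment are pairwise incomparable. Let $P$ be the disjoint union of the strings. Each string is an ordinal sum of chains and antichains, so $P$ and $P\oplus P$ are series-parallel.

Recording the string of each element turns a linear extension of $P$ into a word with $N$ copies of each letter. Each such word arises from $\Gamma$ linear extensions, all with the same value of $\varphi$, where $\Gamma$ is the product of the factorials of the sizes of the unmarked segments. Since there are $M\ell$ key elements and $12M\ell$ lock elements, the reference value for $\Phi(P)$ is
$$Z=\Gamma\,\rho^{-(n-13M\ell)}\,x_1^{-12M\ell}\,x_2^{-M\ell}.$$

**Definition 7.** For a linear extension of $P$, let $\theta$ be the content of its prefix of length $kL$. The linear extension is **good** if

- (G1) every prefix has spread at most $D/10$;
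- (G2) every factor of length at most $k^2D$ has spread at most $\ell$;
- (G3) for every edge $(u,v)$ there is $j\in J$ with $|\theta_v-\theta_u-jd|\le3\ell$.

Otherwise it is **bad**.

**Lemma 8.** *A proper $3$-colouring of $G$ can be computed from any good linear extension in time polynomial in $n$.*

*Proof.* For $r\in\{0,\dots,d-1\}$, give $v$ the colour $\lfloor(\theta_v+r)/d\rfloor \bmod 3$. For an edge $(u,v)$ with $j$ as in (G3), the two floors differ by exactly $j$ for all but at most $3\ell$ values of $r$. No element of $J$ is divisible by $3$, and $3\ell M<d$. So some $r$ gives a proper colouring. ∎

### 4.2 Bad linear extensions have small weight

A **piece** is a factor in which each string stays within one segment. A piece of content $c$ induces the poset $Q_I(c)$, where $I$ is the set of strings that contribute marked elements to it.

We shall use the following consequence of (G1) and (G2). Suppose that a prefix has content $c$, and that $c_u$ lies in the key of the $i$-th edge $(u,v)$. By (G1), the length of the prefix is between $kL$ and $kL+k^2D$. By (G2), we then have
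$$\operatorname{spr}(c-\theta)\le\ell.\tag{4}$$

**Lemma 9.** *The set $\mathcal B$ of bad linear extensions satisfies $\Phi(\mathcal B)\le Ze^{-20\Delta}$. Moreover, $\Phi(P)\le Ze^{\Delta}$.*

*Proof.* Cut a word after the last element of each segment, except the last segment of each string. These $10M$ cuts divide it into pieces. We allow two additional cuts, so that there are at most $13M$ pieces. Call the sequence of their contents a **pattern**. The pattern determines the set $I$ of each piece. Define its **value** as $\Gamma\prod F_I(c)$, with the product taken over the pieces.

There are $e^{O(kM\log n)}$ patterns. By Lemma 2, the linear extensions with a given pattern have total weight at most $n^{26M}$ times its value. Hence, if every member of a set $\mathcal A$ has a pattern of value at most $Y$, then
$$\Phi(\mathcal A)\le e^{o(\Delta)}\,Y.\tag{5}$$

*Case 1: (G1) fails.* Add a cut at the end of the offending prefix. Some piece then has spread at least $D/(130M)$. Apply (2) to every piece, and then (3) and Lemma 6(b) with $I=\emptyset$. The value is at most
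$$\Gamma\rho^{-n}\,2^{13M\ell}\cdot2kn\exp\big(-\Omega(D^2/(M^2n))\big).$$
Here $\Gamma\rho^{-n}\le Z$, $D^2/n\ge k\ell/3$ and $M\le k^{1/4}$. So the value is at most $Ze^{-k\Delta}$.

From now on, assume (G1). At the end of a piece, the number of elements read from each string in $I$ lies in the corresponding marked segment. Marks of different edges are at least $D-6d>D/10$ apart, so all marked elements of a piece belong to one edge. Thus $|I|\le2$, and if $|I|=2$, the piece meets a key and one of its locks. Assign each piece its medium, giving $x_2$ to the key when $|I|=2$. By (3), the value is
$$Z\,(x_2/x_1)^b\prod\nu(c)\ \le\ Z,\tag{6}$$
where $b$ counts the key elements in pieces that contain no lock element. Together with Case 1 and (5), this proves the bound on $\Phi(P)$.

*Case 2: (G1) holds and (G2) fails.* Add cuts at both ends of the offending factor. Some piece has length at most $k^2D=k^{12}\ell$ and spread at least $\ell/(13M)$. If its set $I$ is non-empty, then $\min_vc_v\le3\ell$. So Lemma 6(b) applies in either case, and gives
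$$\nu(c)\le2kn\exp\big(-\Omega(\ell/(M^2k^{12}))\big)\le e^{-k\Delta}.$$

*Case 3: (G1) and (G2) hold, and (G3) fails for the edge $(u,v)$.* Suppose a piece meets both the key of this edge and its lock with index $j$. The prefix ending with this piece has a content $c$ with $|c_v-c_u-jd|\le2\ell$. By (4), the edge then satisfies (G3), a contradiction. Hence $b\ge\ell$, and Lemma 5 gives
$$(x_2/x_1)^b\le\exp\big(-\Omega(\ell/k^3)\big)\le e^{-k\Delta}.$$

In all three cases there is a pattern of value at most $Ze^{-k\Delta}$, and (5) completes the proof. ∎

### 4.3 Colourings have large weight

**Lemma 10.** *Let $\chi$ be a proper colouring of $G$ with colours $0,1,2$. The good linear extensions with $\operatorname{spr}(\theta-d\chi)\le\ell$ have total weight at least $Ze^{-\Delta}$.*

*Proof.* We construct a single pattern. Its first piece is unmarked and has content $c^0$, where $c^0_v=L+d\chi(v)$. Let $a$ denote the total content read so far. We maintain the invariant
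$$\operatorname{spr}(a-c^0)\le\ell/2,\tag{7}$$
which implies $\operatorname{spr}(a)\le3d$.

Suppose some marked element is still unread. Let $I$ be the set of strings $v$ whose next position $a_v+1$ is marked. Since $\operatorname{spr}(a)\le3d$, these marks belong to one edge. Suppose that the next position of $u$ lies in the key of the edge $(u,v)$. Then $j=\chi(v)-\chi(u)$ belongs to $J$, and by (7) the next position of $v$ lies in the lock with index $j$. So $I$ is empty, or consists of a lock alone, or consists of a key and a lock.

Take the corresponding medium, with $x_2$ on the key, and let $\mu$ be its mean. Let $t$ be the largest real number such that $a+t\mu$ does not pass the end of the segment containing $a_v+1$ in any string $v$. The next piece has content $\lfloor t\mu\rfloor$.

This piece completes at least one segment. By Lemma 6(a), its spread is zero if $I=\emptyset$. Otherwise $t\mu_v\le3\ell$ for $v\in I$, and the spread is $O(\ell/k)$. During these steps all coordinates stay below $p_M+7d\le N-L$, so the completed segment is never the last of its string. There are therefore at most $10M$ steps. Their spreads add up to $O(M\ell/k)\le\ell/2$, which maintains (7).

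When all marked elements have been read, the rest forms one unmarked piece. Both this piece and the first have length at least $kL$ and spread at most $3d$.

Every key element was read in a medium that gives it $x_2$, and every lock element in one that gives it $x_1$. By Lemma 2 and (3), the linear extensions with this pattern have total weight at least $Z\prod\nu(c)$. Apply Lemma 6(d) to the first and last pieces, and Lemma 6(c) to the others. This gives
$$\prod\nu(c)\ge\exp\big(-18\ell/k^{15}-O(k\log n)-10Mk^3\sqrt n\big)=e^{-o(\Delta)}.$$
By Lemma 9, weight at least $Ze^{-\Delta}$ remains after we remove the bad linear extensions. In those that remain, $c^0-\theta$ is the content of a factor of length at most $2kd$. So (G2) gives $\operatorname{spr}(\theta-d\chi)=\operatorname{spr}(c^0-\theta)\le\ell$. ∎

## 5 Hardness and slow mixing

We can now prove the main results. The first two use the NP-completeness of $3$-colourability (Garey et al., 1976), and the third needs only a single edge.

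### 5.1 Counting and sampling

**Theorem 11.** *For every $\varepsilon>0$, it is NP-hard to approximate $h(Q)$ within a factor $2^{|Q|^{1-\varepsilon}}$, even for series-parallel posets $Q$. No randomised polynomial time algorithm achieves this factor with probability $2/3$ unless* NP = RP.

*Proof.* Given $G$, take $\ell=k^r$ for a fixed integer $r\ge\max\{60,34/\varepsilon\}$, and let $Q=P\oplus P$. The poset $Q$ has polynomial size, and
$$\Delta=k^{r-14}\ge(k^{r+20})^{1-\varepsilon}\ge|Q|^{1-\varepsilon}.$$
If $G$ is $3$-colourable, Lemmas 3 and 10 give $h(Q)\ge Z^2e^{-2\Delta}/(8n^3)$. Otherwise every linear extension is bad by Lemma 8, and Lemmas 3 and 9 give $h(Q)\le Z^2e^{-40\Delta}$. The two bounds differ by a factor of at least $e^{37\Delta}$.

Lemma 4 gives $U$ in closed form, so $x_1$ and $x_2$ can be found by bisection, and $Z$ can be computed within a factor $2$ in polynomial time. The assumed approximation thus decides $3$-colourability. A randomised one would give NP $\subset$ BPP, which implies NP = RP. ∎

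If $G$ is $3$-colourable, then Lemmas 3, 9 and 10 also show that the random linear extension $\boldsymbol\pi$ of Section 2 satisfies
$$\Pr(\boldsymbol\pi\text{ is bad})\le8n^3e^{-19\Delta}\le e^{-18\Delta}.\tag{8}$$

**Theorem 12.** *Unless* NP = RP, *no randomised polynomial time algorithm, given a series-parallel poset, outputs an order preserving hierarchy whose distribution is within total variation distance $1/2$ of uniform.*

*Proof.* Take $\ell=k^{60}$ and run the algorithm on $P\oplus P$. Orient the output in an order preserving way, using fair coins at the free nodes, and read the first $n$ leaves. If $G$ is $3$-colourable, then by (8) the result is good with probability at least $1/3$. Lemma 8 then produces a colouring, which we can verify. ∎

### 5.2 Nearest neighbour interchanges

A **nearest neighbour interchange** replaces a subtree $((X,Y),Y')$ of a hierarchy by $((X,Y'),Y)$. These moves connect the order preserving hierarchies of any poset. Indeed, they include the rotations, which connect all trees with a given leaf order, and two adjacent incomparable leaves can be swapped once they are siblings.

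The **mixing time** $t_{\rm mix}$ of a Markov chain is the least number of steps after which it is within total variation distance $1/4$ of stationarity from every starting state. After $m\,t_{\rm mix}$ steps, the distance is at most $2^{-m}$ (Levin and Peres, 2017, §4.5).

**Theorem 13.** *There are a constant $\gamma>0$ and arbitrarily large series-parallel posets $Q$ with the following property. Consider any Markov chain on the order preserving hierarchies of $Q$ that has the uniform stationary distribution and makes at most one nearest neighbour interchange per step. Its mixing time is at least $2^{\gamma|Q|}$.*

*Proof.* Let $G$ have the single edge $(u,v)$. Fix $k$, let $\ell\to\infty$, and put $Q=P\oplus P$. Then $\Delta$ is a fixed positive multiple of $n$. The **sign** of a good linear extension is the sign of $\theta_v-\theta_u$. Both signs arise from colourings. By Lemmas 3, 9 and 10, for either sign, $\boldsymbol\pi$ is good with that sign with probability at least $e^{-4\Delta}/(8n^3)\ge e^{-5\Delta}$.

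We claim that two good linear extensions have the same sign if they differ by a permutation of at most three consecutive factors. Let $w$ be the first element of the key. By (4) and (G3), opposite signs would make the number of elements of string $v$ preceding $w$ differ by at least $2d-8\ell$.

Now $w$ is comparable to all of string $u$. So a factor that changes sides with $w$ contains no element of string $u$. By (G2), such a factor has length at most $k\ell$, since among any $k\ell+1$ letters one occurs more than $\ell$ times. By (G2) again, it contains at most $\ell$ elements of string $v$. At most two factors change sides with $w$, and $2\ell<2d-8\ell$. This proves the claim.

Run the chain from stationarity for $t=n\,t_{\rm mix}$ steps. Independently, toss one fair coin for each unordered pair of disjoint subsets of $Q$. In every hierarchy visited, orient each free node by the coin of its two children, and each other node as the order requires. Finally, toss the coins of the $2n-1$ internal nodes of the last hierarchy again, one at a time.

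This gives a sequence of $t+2n$ oriented trees, and the first $n$ leaves of each are distributed as $\boldsymbol\pi$. Consecutive leaf orders differ by a permutation of at most three consecutive factors, and so do their restrictions to the first copy of $P$.

Let $\mathcal E$ be the event that the first of these linear extensions is good and positive, and the last is good and negative. By the claim, $\mathcal E$ requires a bad one in between. So (8) gives
$$\Pr(\mathcal E)\le(t+2n)\,e^{-18\Delta}.$$
On the other hand, given the first tree, the last hierarchy is within distance $2^{-n}$ of uniform, and its final orientation uses fresh coins. Since $\Delta\le n/k^{33}$, we get
$$\Pr(\mathcal E)\ge e^{-5\Delta}\big(e^{-5\Delta}-2^{-n}\big)\ge\tfrac12e^{-10\Delta}.$$
Hence $n\,t_{\rm mix}+2n\ge\frac12e^{8\Delta}$, which proves the theorem. ∎

## 6 Summary and future work

Order preserving oriented trees can be sampled and approximately counted in polynomial time. We have shown that the hierarchical clusterings they represent cannot, unless NP = RP, and that nearest neighbour interchanges can take exponential time to mix. The cause is the weight $2^{-\operatorname{fr}(T)}$ in (1), which makes incomparable chains attract each other. These are worst-case results, and we have made no attempt to keep the posets small.

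The following questions remain open.

- Can $h(P)$ be approximated within $2^{\varepsilon|P|}$ for every fixed $\varepsilon>0$? This lies between Theorem 11 and the bound in Section 1.4.
- Is there an efficient sampler for posets of bounded height, or for disjoint unions of rooted trees, such as families of machine part trees? Our construction covers neither class.
- Are the order preserving flat clusterings of a poset hard to count approximately?
- Giving a free node the weight $1$ instead of $1/2$ makes (1) easy to approximate. Giving it the weight $0$ counts the vertices of the poset associahedron of a connected poset. Can that number be approximated in polynomial time?
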